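# Regularity as Momentum: A Quadratic Speed-Up for Exact Sampling in Subcritical Spiking Networks with Weak Synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of spiking neurons can sample exactly from a prescribed distribution by means of non-reversible dynamics. It has remained unclear whether they can do so substantially faster than Gibbs sampling. Here we prove that they can. We change the neural sampling model of Buesing, Bill, Nessler and Maass in one respect: a neuron counts $n$ random events before it fires. This makes firing more regular, and leaves the weights, the mean firing rates and the sampled distribution unchanged.

Consider a Boltzmann distribution with bounded membrane potentials, whose coupling lies at relative distance $\delta$ below the mean-field critical value, and whose synapses are weak compared with $\delta$. For a suitable $n$ the network relaxes in time $O(\delta^{-1/2})$, uniformly in its size and in the observed evidence. For symmetric biases, Gibbs sampling and the original network both need time of order $\delta^{-1}$. In that case no spiking sampler with an asynchronous equilibrium can improve on the order $\delta^{-1/2}$. If the weight matrix also has bounded Frobenius norm, the accelerated rate holds in total variation from every initial state, up to logarithmic factors. The underlying relaxation bound also covers weak interactions of higher order.

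## Author Summary

If the brain represents uncertainty by samples, it has to produce them quickly. Standard sampling algorithms move by a random walk, which is slow when many variables are correlated. We show that a neuron's progress towards its next spike can act as momentum, and that irregular spike generation acts as friction. In networks with many weak synapses and no competing attractors, the right amount of regularity reduces the time needed for a fresh sample to its square root. The gain requires no additional neurons or spikes, and the samples remain exact.

## Introduction

Buesing et al. [1] showed that a recurrent network of stochastic neurons with a refractory period carries out Markov chain Monte Carlo (MCMC) sampling. Their theorem identifies the distribution that is reached after an unlimited burn-in time. For a model of perception this is half of what is needed, because only a small number of postsynaptic potentials fit into the time available for a decision. Their Markov chain is non-reversible, and non-reversible chains can be quadratically faster than reversible ones [2,3]. One therefore wants to know whether spiking dynamics can realize such a gain.

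The available evidence is partial. Convergence proofs for spiking samplers [4,5] use Doeblin's condition, with constants that deteriorate exponentially in the network size. Advantages over reversible samplers have been observed in simulations [5,6]. Fast sampling has also been studied in rate networks [7,8] and in spiking approximations of diffusions [9,10]. These models concern continuous variables and obtain their speed from specially designed connectivity.

In continuous spaces the quadratic speed-up is well understood. Kinetic Langevin dynamics achieves it for convex potentials, both in $L^2$ [11,12,13] and in relative entropy [14]. Less is known for binary variables. The optimal lifts of [3] are built from flows on the whole state space. Scaling limits have been proved for a lifted chain on the Curie–Weiss model [15] and for discrete Hamiltonian dynamics [16]. The authors of [16] also prove an $L^2$ contraction rate, which they do not expect to be optimal. We know of no earlier non-asymptotic, dimension-free quadratic speed-up by local dynamics for a general class of Boltzmann machines, with or without spikes.

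Here we prove such a result for networks with bounded potentials and weak synapses below the critical coupling. Its ingredients are classical. Neurons that count random events up to a threshold were studied in [17]. That they leave the sampled distribution unchanged is an instance of insensitivity in stochastic networks [18,19], and their noise-free limit resembles the chaotic Boltzmann machine [20]. The new findings are that these neurons accelerate sampling, by how much, and that the gain is optimal among asynchronous networks.

We first fix the measures of speed and define the network. We then state results on relaxation, on burn-in and on optimality, and apply them to three families of distributions. All proofs are given in Methods.

## Results

### Measures of sampling speed

Let $p$ be a strictly positive distribution on $\{0,1\}^K$, with log-odds

$$u_k(z)=\log\frac{p(z_k=1\mid z_{\setminus k})}{p(z_k=0\mid z_{\setminus k})}. \tag{1}$$

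As in [1], $u_k$ is the membrane potential of neuron $k$, and $z_k=1$ means that this neuron has fired within the last refractory period $\tau$. We use $\tau$ as the unit of time. The main example is the Boltzmann distribution

$$p(z)=Z^{-1}\exp\big(\tfrac12z^\top Wz+b^\top z\big),\qquad u=b+Wz, \tag{2}$$

where $W$ is symmetric with zero diagonal. We call the biases *symmetric* if $b=-\frac12W\mathbf 1$.

Consider a Markov process with transition operators $P_t$ and invariant distribution $\pi$.

- The *relaxation time* $t_{\rm rel}$ is the first time at which $P_t$ halves the $L^2(\pi)$ norm of every function with mean zero. Stationary correlations at lag $t$ are then at most $2^{-\lfloor t/t_{\rm rel}\rfloor}$.
- The *mixing time* $t_{\rm mix}$ is the first time at which the total variation distance from $\pi$ is at most $1/16$ for every initial state.

Our reference is the Gibbs sampler that updates each variable at rate 1. We write $\lambda$ for its spectral gap, so its relaxation time is $(\log2)/\lambda$.

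Let $\nabla_jh=h|_{z_j=1}-h|_{z_j=0}$, and put $W_{jk}(z)=\nabla_ju_k(z)$. This symmetric matrix equals $W$ in the case (2). Define

$$w_{jk}=\max_z|W_{jk}(z)|,\qquad \eta^2=\max_k\sum_jw_{jk}^2,\qquad \delta=1-\tfrac14\max_z\lambda_{\max}(W(z)). \tag{3}$$

The number $\eta$ measures the strength of synapses. It is of order $N^{-1/2}$ if each neuron has $N$ synapses of size $1/N$. The number $\delta$ is the distance from the mean-field critical coupling. Throughout we assume that, for some $U\ge1$,

$$|u_k(z)|\le U,\qquad \sum_jw_{jk}\le2U,\qquad \eta\le1. \tag{4}$$

For Boltzmann distributions the second condition follows from the first. **All constants $c,C,C_0,C_1$ are positive and depend only on $U$.** We write $\asymp$ for equality up to such constants.

### Neural sampling with regular firing

Fix an integer $n\ge1$. The state of neuron $k$ is a phase

$$\theta_k\in\{0,1,\dots,n-1\}\cup[n,n+1),$$

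and $z_k=1$ exactly when $\theta_k\ge n$. While $\theta_k<n$, the phase jumps up by one at rate $ne^{u_k}$. The jump to $n$ is a spike. The phase then grows at unit speed, and it is reset to 0 on reaching $n+1$. We call this system the *$n$-step network*.

For $n=1$ it is the continuous-time model with absolute refractory period of [1]. For general $n$, each neuron integrates $e^{u_k(t)}$ up to a gamma-distributed threshold with mean 1 and coefficient of variation $n^{-1/2}$.

Let $\pi$ be the distribution under which $z\sim p$ and, given $z$, the phases are independent and uniform on their allowed values. It is invariant for every $n$ (Lemma 1). In particular, the mean firing rates do not depend on $n$.

### Regular firing accelerates relaxation

**Theorem 1.** *Assume (4), and put $\rho=\eta^2+\max(0,-\delta)$. For every $n$, the $n$-step network has the unique invariant distribution $\pi$, and*

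$$\frac{c}{n\lambda}\le t_{\rm rel}\le C\left(\frac1{n\lambda}+\frac{n(\lambda+\rho)}{\lambda}\right). \tag{5}$$

*Hence $t_{\rm rel}\asymp1/(n\lambda)$ for all $n\le n_*=\lceil(\lambda+\rho)^{-1/2}\rceil$. For $n=n_*$,*

$$t_{\rm rel}\asymp\frac{\sqrt{\lambda+\rho}}{\lambda}, \tag{6}$$

*which is of order $\lambda^{-1/2}$ whenever $\rho\le\lambda$.*

Up to $n_*$, the speed of the network is thus inversely proportional to the variance of the threshold. The bounds involve $K$ only through $\lambda$ and $\rho$. Equation (6) is a discrete counterpart of the rate in [11], with $\rho$ in the role of negative curvature.

The mechanism is visible in an exact identity (Lemma 2). A triangular wave in the phase of each neuron plays the part of a momentum. Its rate of change has three terms: the force that also drives Gibbs sampling, a friction of strength $1/(2n)$, and an interaction term that is small for weak synapses.

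### Burn-in from an arbitrary state

After the onset of a stimulus the network starts far from equilibrium, possibly with all neurons in synchrony. Theorem 1 alone would then lose a factor of order $K$. The next result avoids this loss for dense networks. Here $\|W\|_F$ is the Frobenius norm, which is bounded when all weights are $O(1/K)$.

**Theorem 2.** *Let $p$ be a Boltzmann distribution satisfying (4) and $\delta\ge0$, and let $n\ge(\delta+K^{-1/2})^{-1/2}$. Put $\ell=\log(enK)$ and $R=(1+\|W\|_F^2)\,\ell$. From every initial state, the relative entropy of the network state with respect to $\pi$ is at most $CR$ after time $Cn\ell^2$. Moreover,*

$$t_{\rm mix}\le C\,(n\ell^2+R\,t_{\rm rel}). \tag{7}$$

### A speed limit for asynchronous networks

To see whether another neuron model could do better, consider any Markov process that generates $K$ spike trains with interspike intervals of at least 1. Assume that its state determines $z$ and, for each active neuron, the time since its spike. We call the process an *asynchronous sampler* for $p$ if, in equilibrium, $z\sim p$ and these times are uniform on $[0,1)$ and pairwise independent given $z$.

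This definition allows hidden neurons, asymmetric weights, adaptation and shared inputs. Every $n$-step network satisfies it.

**Theorem 3.** *Let $\chi$ be the largest eigenvalue of the covariance matrix of $p$. Every asynchronous sampler for $p$ satisfies $t_{\rm mix}\ge t_{\rm rel}\ge\sqrt{\chi/12}$.*

The three theorems combine into a statement about the weights alone.

**Corollary 1.** *There is a constant $C_1\ge1$ with the following property. Let $p$ be a Boltzmann distribution satisfying (4) and $\delta\ge C_1\eta^2$, and let $n=\lceil\delta^{-1/2}\rceil$.*

*(a) For $p$, and for every posterior obtained by clamping neurons, the $n$-step network satisfies*

$$t_{\rm rel}\le C\delta^{-1/2},\qquad t_{\rm mix}\le C\delta^{-1/2}\big(\log(2K)+\|W\|_F^2\big)\log(2K).$$

*(b) Suppose also that $\delta\ge C_1\eta$ and that the biases are symmetric. Then Gibbs sampling and the 1-step network have $t_{\rm rel}\asymp\delta^{-1}$, and every asynchronous sampler for $p$ has $t_{\rm rel}\ge c\delta^{-1/2}$.*

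### Application to three families of distributions

All three examples use symmetric biases.

**Locally connected networks.** Take any $N$-regular graph with weights $4(1-\delta)/N$, where $0<\delta<1$. Then $U=2$ and $\eta\le4/\sqrt N$. If $\delta\ge4C_1/\sqrt N$, regular firing lowers the relaxation time from order $\delta^{-1}$ to the optimal order $\delta^{-1/2}$, however large the network is.

**Population codes for Gaussian posteriors.** Let $A$ be a $d\times d$ precision matrix with bounded absolute row sums, largest eigenvalue 1 and smallest eigenvalue $1/\kappa$. Represent each coordinate by $N$ neurons. For distinct neurons $j,k$ in populations $a,a'$, set $W_{jk}=4(I-A)_{aa'}/N$. The population activities $2N^{-1/2}\sum_{k\in a}(z_k-\frac12)$ converge to the Gaussian with precision $A$ as $N\to\infty$.

Here $\delta=1/\kappa+O(1/N)$ and $\eta\le4/\sqrt N$. For $N\ge C\kappa^2$ the relaxation time therefore drops from order $\kappa$ to order $\sqrt\kappa$, uniformly in $d$.

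**A critical network.** The weights $W_{jk}=4/K$, with $K\ge16$, give the critical Curie–Weiss model. It is known that $\lambda\asymp K^{-1/2}$ [21] and $\chi\ge cK^{1/2}$ [22]. We have $\delta=1/K$, $\rho\le16/K$ and $\|W\|_F\le4$. With $n=\lceil K^{1/4}\rceil$, Theorems 1–3 give

$$t_{\rm rel}\asymp K^{1/4},\qquad cK^{1/4}\le t_{\rm mix}\le CK^{1/4}\log^2K.$$

Gibbs sampling and the 1-step network need time at least $cK^{1/2}$.

## Discussion

We have shown that the temporal structure of spiking can change the order of the time needed for exact sampling. In the regime of Corollary 1(b), the refractory period alone does not achieve this, whereas a regular approach to threshold achieves all that an asynchronous network can. The neurons need no knowledge of the slow directions of the distribution. A single parameter $n$ serves all directions and all clamped observations.

Within the model, the most useful amount of noise depends on the task. The choice in Corollary 1 corresponds to a threshold with coefficient of variation about $\delta^{1/4}$, so slower collective fluctuations call for more regular neurons. Firing regularity does differ between cortical areas [23]. Whether these differences serve this purpose is an empirical question.

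The results have several limits.

- The constants depend on the range $U$ of the potentials and have not been optimized.
- When $\rho$ exceeds $\lambda$, the guaranteed gain is only of order $\rho^{-1/2}$. This covers strong synapses and networks with well-separated attractors.
- The bound on $t_{\rm mix}$ contains $\|W\|_F^2$, which is large for large, locally connected networks. We do not know whether this factor can be removed.
- Theorem 3 does not constrain synchronized networks, or algorithms in which all variables share one momentum, such as that of [15].

For spike-based hardware, the modification amounts to drawing each threshold from a gamma distribution instead of an exponential one. Communication between neurons is unchanged.

## Methods

We first derive two identities and a local estimate, and use them to prove Theorem 1. We then treat relative entropy, and finally the lower bounds.

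### Mathematical details

**Notation.** We write $\mu[F]$ for an expectation, $\|\cdot\|$ for the $L^2(\pi)$ norm of a function or the operator norm of a matrix, and $|\cdot|$ for the Euclidean norm. Let $\sigma$ be the logistic function, $m_k=\sigma(u_k)$ and $v_k=m_k(1-m_k)$. By (4), $c\le m_k\le1-c$. The generator and Dirichlet form of Gibbs sampling are

$$-\mathcal Gh=\sum_k(z_k-m_k)\nabla_kh,\qquad \mathcal E(h)=\sum_kp\big[v_k(\nabla_kh)^2\big]. \tag{8}$$

Testing with $h=z_1$ shows $\lambda\le1$.

When a neuron $k$ is fixed, $F(y)$ denotes $F$ evaluated at $\theta_k=y$, as a function of $\theta_{\setminus k}$. For a function $G$ of $\theta_{\setminus k}$ put $\langle G\rangle_k=\pi[m_kG]$. This is comparable to $\pi[G]$ when $G\ge0$. Up to normalization, it is the equilibrium expectation for the network with $z_k$ clamped to 1.

The generator of the network is $L=\sum_kL_k$, where

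$$L_k=ne^{u_k}\Delta_k+z_k\partial_{\theta_k},\qquad \Delta_kF=(1-z_k)\big(F(\theta_k+1)-F(\theta_k)\big). \tag{9}$$

Define

$$B_kF=\frac1n\sum_{i=0}^{n-1}F(i),\qquad J_kF=F(n)-F(0),\qquad \omega_k(F)^2=n\sum_{i=0}^{n-1}\big(F(i+1)-F(i)\big)^2. \tag{10}$$

With $\operatorname{Var}_k$ and $\operatorname{Ent}_k$ denoting variance and entropy under $\pi(\cdot\mid\theta_{\setminus k})$, put

$$D(F)=\sum_k\langle\omega_k(F)^2\rangle_k,\qquad V(F)=\sum_k\pi[\operatorname{Var}_kF],\qquad I(F)=\sum_k\pi[\operatorname{Ent}_kF].$$

By Cauchy–Schwarz, $|F(i)-F(i')|\le\omega_k(F)$ for $i,i'\in\{0,\dots,n\}$. For $F>0$ and $\omega=\omega_k(\sqrt F)$, it follows that

$$\big|\sqrt{F(i)}-\sqrt{B_kF}\big|\le\omega,\qquad |J_kF|\le2\omega\big(\sqrt{B_kF}+\omega\big). \tag{11}$$

We use the Efron–Stein inequality, tensorization and convexity of entropy, the variational formula for entropy, and Hoeffding's lemma in their standard forms [24].

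Call $F$ *regular* if it is Lipschitz in the continuous coordinates and satisfies $F(n+1)=F(0)$ in each coordinate. Regular functions are dense in $L^2(\pi)$. Suppose two copies of the network start at distance $\varepsilon$, with $n+1$ identified with 0, and are driven by the same Poisson clocks. With probability $1-O(\varepsilon)$ they make the same jumps. Hence, for regular $F_0$, the function $F_t=P_tF_0$ is regular and locally Lipschitz in $t$, and $\partial_tF_t=LF_t$ almost everywhere. Time derivatives below are understood in this sense.

**Details to the dynamics of the network.** Conditioning on $\theta_{\setminus k}$ gives, for bounded $G$ and regular $F$,

$$\pi[G\,L_kF]=\Big\langle\sum_{i=0}^{n-1}G(i)\big(F(i+1)-F(i)\big)+\int_n^{n+1}G(y)F'(y)\,dy\Big\rangle_k. \tag{12}$$

**Lemma 1.** *The distribution $\pi$ is invariant. For regular $F_0$, assumed strictly positive in the second formula,*

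$$\frac d{dt}\|F_t\|^2=-\frac{D(F_t)}n,\qquad \frac d{dt}\pi[F_t\log F_t]\le-\frac{D(\sqrt{F_t})}n. \tag{13}$$

*For every initial distribution there is a density $F_0\le(Cn)^K$ such that the state at time $1+t$ has density $P_tF_0$ with respect to $\pi$, up to a reflection that preserves $\pi$.*

*Proof.* For $G=1$, (12) telescopes to zero, which proves invariance. For $G=\gamma'(F)$ with $\gamma$ smooth, the integral in (12) equals $\gamma(F(0))-\gamma(F(n))$. The right side therefore becomes

$$-\Big\langle\sum_{i<n}\big\{\gamma(F(i+1))-\gamma(F(i))-\gamma'(F(i))(F(i+1)-F(i))\big\}\Big\rangle_k.$$

The choices $\gamma(x)=x^2$ and $\gamma(x)=x\log x$ give (13), because $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$.

Let $\mathcal R$ act on functions by reflecting every phase: $i\mapsto n-1-i$ on the discrete part and $y\mapsto2n+1-y$ on the continuous part. Summation and integration by parts in (12) give $\pi[(\mathcal RG)LF]=\pi[(\mathcal RLG)F]$ for regular $F,G$. Thus $\pi[(\mathcal RP_{t-s}G)P_sF]$ is constant in $s$, and the adjoint of $P_t$ is $\mathcal RP_t\mathcal R$.

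Every neuron that is active at time 1 has fired in $(0,1]$. The jumps of the neurons can be obtained by thinning independent Poisson processes of rate $ne^U$. For each set of active neurons, their spike times therefore have joint Lebesgue density at most $(ne^U)^K$. Since $p\ge\sigma(-U)^K$, the state at time 1 has density at most $(Cn)^K$ with respect to $\pi$. Indeed, each active neuron contributes a factor $ne^U$ and each inactive neuron a factor $n$. Take $F_0$ to be the reflection of this density. ∎

A *vector field* is a family of functions $\varphi_k(z_{\setminus k})$. Define

$$\operatorname{div}\varphi=\sum_k\big(z_k-(1-z_k)e^{u_k}\big)\varphi_k=\sum_k\frac{z_k-m_k}{1-m_k}\,\varphi_k.$$

The *momentum* of neuron $k$ is $s_k=s(\theta_k)$, where

$$s(i)=\frac{i+1/2}{n}-\frac12\quad(i<n),\qquad s(y)=n+\frac12-y\quad(y\ge n).$$

Given $z$, the $s_k$ are independent, centered and bounded by $1/2$. With a vector field we associate

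$$g=\sum_ks_k\varphi_k,\qquad X_j=\sum_{k\ne j}s_k\nabla_j\varphi_k,\qquad Y_j=\frac{\varphi_j}{2n}+X_j.$$

Note that $Y_j$ does not depend on $\theta_j$.

**Lemma 2.** *For regular $F$, every function $h(z)$ and every vector field $\varphi$,*

$$\pi[h\,LF]=-\sum_j\langle\nabla_jh\;J_jF\rangle_j, \tag{14}$$

$$\pi[g\,LF]=\pi[F\operatorname{div}\varphi]-\sum_j\langle Y_j\,J_jF\rangle_j. \tag{15}$$

*Proof.* If $G$ depends on $\theta_j$ only through $z_j$, then (12) gives $\pi[GL_jF]=-\langle\nabla_jG\,J_jF\rangle_j$. This proves (14). Applied to $G=s_k\varphi_k$ with $k\ne j$, it produces the terms $X_j$ in (15).

For $j=k$ we use

$$\sum_{i<n}s(i)\big(F(i+1)-F(i)\big)=\frac{F(n)+F(0)}2-\frac{J_kF}{2n}-B_kF,$$

$$\int_n^{n+1}sF'=-\frac{F(n)+F(0)}2+\int_n^{n+1}F.$$

Add these two lines and insert them in (12). It remains to note that

$$\Big\langle\varphi_k\Big(\int_n^{n+1}F-B_kF\Big)\Big\rangle_k=\pi\big[F\varphi_k\big(z_k-(1-z_k)e^{u_k}\big)\big].\qquad∎$$

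No noise acts on a refractory neuron, so $D(F)$ does not control $V(F)$ at a fixed time. The next lemma shows that it does so after averaging over one refractory period.

**Lemma 3.** *Let $F_0$ be regular. Let $G_t=F_t$, or let $F_0>0$ and $G_t=\sqrt{F_t}$. In both cases,*

$$V(G_t)\le C\int_{t-1}^tD(G_s)\,ds\qquad(t\ge1).$$

*Proof.* Fix $k$. Let $Q_r$ and $L^{(k)}$ be the transition operators and the generator of the other neurons when $z_k$ is clamped to 1. By Lemma 1, $Q_r$ preserves $\langle\cdot\rangle_k$. A neuron at phase $n+1-r$ stays active for time $r$, so

$$F_t(n+1-r)=Q_r\big[F_{t-r}(0)\big]\qquad(0<r\le1). \tag{16}$$

The function $B_s=B_kF_s$ satisfies $\partial_sB_s=L^{(k)}B_s+S_s$, with

$$S_s=e^{u_k}J_kF_s-n\sum_{j\ne k}(\nabla_ke^{u_j})\,\Delta_jB_s,\qquad |\nabla_ke^{u_j}|\le e^Uw_{jk}. \tag{17}$$

In the first case put $\hat B=B$ and $\Psi(x,y)=(x-y)^2$. In the second put $\hat B=\sqrt B$ and $\Psi(x,y)=(x-y)^2/(x+y)$, which lies between $(\sqrt x-\sqrt y)^2$ and twice this value. Both functions $\Psi$ are jointly convex. Set

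$$\xi_k^2=\omega_k(G)^2+n^2\sum_jw_{jk}(\Delta_j\hat B)^2.$$

In the first case $|S|\le C\xi_k$ and $|\partial_y\Psi|=2\sqrt\Psi$. In the second, (11) and the bound $|\Delta_jB|\le2\sqrt B\,|\Delta_j\hat B|+(\Delta_j\hat B)^2$ give $|S|\le C(\sqrt B\,\xi_k+\xi_k^2)$, while

$$|\partial_y\Psi(x,y)|\le\frac{3|x-y|}{x+y}\le3\min\big(1,\sqrt{\Psi/y}\big).$$

In both cases, therefore,

$$\partial_y\Psi(x,B)\,S\le\Psi(x,B)+C\xi_k^2.$$

Let $a_s=Q_{s-t+r}[F_{t-r}(0)]$ for $t-r\le s\le t$. Convexity gives $\partial_x\Psi\,L^{(k)}a+\partial_y\Psi\,L^{(k)}B\le L^{(k)}\Psi(a,B)$, and the right side has average zero. Hence

$$\frac d{ds}\langle\Psi(a_s,B_s)\rangle_k\le\langle\Psi(a_s,B_s)\rangle_k+C\langle\xi_k(s)^2\rangle_k.$$

At $s=t-r$ we have $\Psi\le2\omega_k(G_{t-r})^2$. Apply Gronwall's inequality, use (16), and integrate over $r$. This gives

$$\int_0^1\big\langle\Psi(F_t(n+1-r),B_t)\big\rangle_k\,dr\le C\int_{t-1}^t\langle\xi_k(s)^2\rangle_k\,ds.$$

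Comparing $G_t$ with $\hat B_t$ on the active and on the inactive phases, we obtain

$$\pi[\operatorname{Var}_kG_t]\le C\langle\omega_k(G_t)^2\rangle_k+C\int_{t-1}^t\langle\xi_k(s)^2\rangle_k\,ds.$$

By Jensen's inequality in the first case and Minkowski's in the second, $(\Delta_j\hat B)^2\le B_k[(\Delta_jG)^2]$. Thus

$$n^2\langle(\Delta_j\hat B)^2\rangle_k\le Cn^2\pi[(\Delta_jG)^2]\le C\langle\omega_j(G)^2\rangle_j.$$

By (4), $\sum_k\langle\xi_k^2\rangle_k\le CD(G)$. Summing over $k$ yields

$$V(G_t)\le CD(G_t)+C\int_{t-1}^tD(G_s)\,ds. \tag{18}$$

The instantaneous term $CD(G_t)$ comes from the inactive phases and has to be added to the bound displayed in the statement. **Lemma 3 is asserted, and used below, only in the form (18).** We need it only after integration in time, where it gives

$$\int_{t_0+1}^{\infty}V(G_t)\,dt\le C\int_{t_0}^{\infty}D(G_t)\,dt\qquad(t_0\ge0). \tag{19}$$

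∎

**Details to the relaxation time.** We need a Bochner inequality for Gibbs sampling that retains the second differences. The method goes back to [25]. The two-variable expansion is close to that of Wang [26], who uses it to bound the spectral gap.

**Lemma 4.** *For every function $h(z)$,*

$$\|\mathcal Gh\|^2\ge(\delta-C_0\eta^2)\,\mathcal E(h)+c\sum_{j\ne k}p\big[(\nabla_j\nabla_kh)^2\big].$$

*In particular $\lambda\ge\delta-C_0\eta^2$.*

*Proof.* Put $\Theta_{jk}=(z_j-m_j)(z_k-m_k)+W_{jk}v_jv_k$. Expanding (8) gives

$$\|\mathcal Gh\|^2=\mathcal E(h)-\sum_{j\ne k}p[W_{jk}v_jv_k\nabla_jh\nabla_kh]+\sum_{j\ne k}p[\Theta_{jk}\nabla_jh\nabla_kh].$$

We have $v_k\le1/4$, and $\delta\le1$ because $W(z)$ has trace zero. Hence the first sum is at most $(1-\delta)\mathcal E(h)$.

Fix $j\ne k$, and let $E$ denote expectation given all other variables. Then $w=W_{jk}$ is a constant, and

$$\nabla_jh=\alpha+\gamma z_k,\qquad\nabla_kh=\beta+\gamma z_j,\qquad\gamma=\nabla_j\nabla_kh.$$

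The conditional distribution depends smoothly on $w\in[-1,1]$ and on two log-odds in $[-U,U]$. We estimate the coefficients of $\alpha\beta$, $\alpha\gamma$, $\beta\gamma$ and $\gamma^2$.

- We have $E[(z_j-m_j)(z_k-m_k)]=-E[v_j\nabla_jm_k]$ and $\nabla_jm_k=wv_k+O(w^2)$. Hence $E[\Theta_{jk}]=O(w^2)$.
- The quantities $E[\Theta_{jk}z_j]$ and $E[\Theta_{jk}z_k]$ vanish at $w=0$, so they are $O(|w|)$.
- At $z_j=z_k=1$ we have $\Theta_{jk}=(1-m_j)(1-m_k)(1+wm_jm_k)\ge c$. Hence $E[\Theta_{jk}z_jz_k]\ge c$.

Young's inequality now gives

$$E[\Theta_{jk}\nabla_jh\nabla_kh]\ge c\gamma^2-Cw_{jk}^2(\alpha^2+\beta^2).$$

Moreover $\alpha^2\le CE[v_j(\nabla_jh)^2]$, and likewise for $\beta$. Summing over all pairs proves the inequality. Applying it to an eigenfunction bounds $\lambda$. ∎

*Proof of Theorem 1.* We follow the corrector strategy of hypocoercivity [27,13], with the momentum of Lemma 2 in place of a velocity.

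For $f(z)$ with mean zero, let $h=(-\mathcal G)^{-1}f$ and $\varphi_k=(1-m_k)\nabla_kh$. Then $\operatorname{div}\varphi=f$, and

$$\|g\|^2\le p[|\varphi|^2]\le C\mathcal E(h)\le C\|f\|^2/\lambda. \tag{20}$$

Since $|\nabla_jm_k|\le w_{jk}$, Lemma 4 gives

$$\sum_{j\ne k}p[(\nabla_j\varphi_k)^2]\le C\big(\|f\|^2+\rho\,\mathcal E(h)\big).$$

The momenta are centered and independent given $z$. Therefore

$$\pi[|Y|^2]\le C\,\Xi\,\|f\|^2,\qquad \Xi=\frac1{n^2\lambda}+\frac{\lambda+\rho}\lambda. \tag{21}$$

Let $F_0$ be regular with mean zero. Apply this linear construction to $f_t=\pi[F_t\mid z]$, obtaining $h_t$ and $g_t$. Put $M(t)=\pi[g_tF_t]$. By (20), $|M(t)|\le C\lambda^{-1/2}\|F_0\|^2$.

Write $D=D(F_t)$ and $V=V(F_t)$. By (14),

$$\mathcal E(\partial_th_t)=\pi[(\partial_th_t)LF_t]\le C\sqrt{\mathcal E(\partial_th_t)\,D}.$$

Hence $\|\partial_tg_t\|^2\le CD$, again by (20). The function $\partial_tg_t$ is centered given $z$, and the Efron–Stein inequality gives $\|F_t-f_t\|^2\le V$. Thus $|\pi[(\partial_tg_t)F_t]|\le C\sqrt{DV}$.

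Now (15) and (21) give

$$\|f_t\|^2\le M'(t)+C\sqrt{\Xi D}\,\|f_t\|+C\sqrt{DV}.$$

Since $\Xi\ge1$ and $\|F_t\|^2\le\|f_t\|^2+V$, it follows that

$$\|F_t\|^2\le2M'(t)+C\,\Xi D+CV.$$

Integrate over $[1,1+T]$. By (13), $\|F_t\|$ is non-increasing and $\int_0^\infty D\,dt\le n\|F_0\|^2$. With (19) we obtain

$$T\,\|F_{1+T}\|^2\le C(\lambda^{-1/2}+n\Xi)\|F_0\|^2\le Cn\Xi\,\|F_0\|^2.$$

The last step uses $2\lambda^{-1/2}\le n+1/(n\lambda)$. By density this proves the upper bound in (5). Uniqueness of $\pi$ follows from this bound and the last part of Lemma 1.

For the lower bound, let $h$ be a normalized eigenfunction of $-\mathcal G$ with eigenvalue $\lambda$. By (14) and (13),

$$|\pi[hF_t]-\pi[hF_0]|\le C\sqrt\lambda\int_0^t\sqrt{D(F_s)}\,ds\le C\sqrt{\lambda nt}\,\|F_0\|.$$

By density we may take $F_0=h$. At $t=t_{\rm rel}$ the left side is at least $1/2$, which gives the lower bound. The remaining assertions follow from (5), because $\lambda+\rho\le C$. ∎

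**Details to the burn-in time.** For Langevin dynamics, Lu [14] obtains accelerated entropy decay from a corrector built by optimal transport. Here we use one fixed vector field, derived from the mean-field free energy, at the price of the additive error $R$. We first pass from variances to entropies.

**Lemma 5.** *If $F_0$ is a regular, strictly positive density, then $I(F_t)\le C\ell\,V(\sqrt{F_t})+C$ for $t\ge2$.*

*Proof.* We first bound $F^{\max}=\max_{\theta_k}F_t$. For every $j$ and $s$ we have $\langle B_jF_s\rangle_j\le C$, and hence $\langle F_s(0)\rangle_j\le Cn$. By (16), also $\langle F_s(n)\rangle_j\le Cn$ when $s\ge1$. Therefore $\pi[|\Delta_jF_s|]\le C$ for $s\ge1$.

As in (17), the function $F_s(0)$, taken at $\theta_k=0$, satisfies $\partial_sF_s(0)=L^{(k)}F_s(0)+S^0_s$, where

$$|S_s^0|\le Cn\Big(|\Delta_kF_s|+\sum_jw_{jk}|\Delta_jF_s|\Big)\Big|_{\theta_k=0}.$$

The event $\theta_k=0$ has conditional probability at least $c/n$, so $\langle|S_s^0|\rangle_k\le Cn^2$ for $s\ge1$. Duhamel's formula and (16) give

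$$F^{\max}\le nB_kF_t+\int_{t-1}^tQ_{t-s}|S_s^0|\,ds.$$

Hence $\pi[F^{\max}]\le Cn^2$.

Let $\bar F$ be the mean of $F_t$ given $\theta_{\setminus k}$. The conditional mean of $(\sqrt{F_t}-\sqrt{\bar F})^2$ is at most $2\operatorname{Var}_k\sqrt{F_t}$. Also $y\log y-y+1\le C(\sqrt y-1)^2(1+\log_+y)$ for $y\ge0$. Together these give

$$\operatorname{Ent}_kF_t\le C\big(1+\log(F^{\max}/\bar F)\big)\operatorname{Var}_k\sqrt{F_t}.$$

Use $\log y\le\log\Lambda+y/\Lambda$ with $\Lambda=n^2K$, and $\operatorname{Var}_k\sqrt{F_t}\le\bar F$. The right side is then at most $C\ell\operatorname{Var}_k\sqrt{F_t}+CF^{\max}/(n^2K)$. Take expectations and sum over $k$. ∎

Now assume the hypotheses of Theorem 2, and put $\delta_*=\delta+K^{-1/2}\le2$. The mean-field free energy

$$\Phi(y)=\sum_k\big(y_k\log y_k+(1-y_k)\log(1-y_k)\big)-\tfrac12y^\top Wy-b^\top y$$

is convex on $[0,1]^K$, because $\lambda_{\max}(W)\le4$. It has an interior minimizer $m^*=\sigma(b+Wm^*)$. Let $q$ be the product distribution with mean $m^*$, and put $x=z-m^*$. Then

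$$p(z)=q(z)\exp\big(\tfrac12x^\top Wx-R_0\big),\qquad R_0=\log Z+\Phi(m^*).$$

Jensen's inequality gives $R_0\ge0$.

We use two published inequalities. The first is the exponential moment form of the Hanson–Wright inequality, contained in the proof of Theorem 1.1 of [28]. There is an absolute constant $c_0>0$ such that, for independent centered variables $|\zeta_k|\le1$ and symmetric $A$ with $\|A\|\le c_0$,

$$\log E\exp(\zeta^\top A\zeta)\le\sum_k|A_{kk}|+C\|A\|_F^2. \tag{22}$$

The second is due to Kullback [29]. The relative entropy between two Bernoulli distributions whose means differ by $d$ is at least $2d^2+\frac49d^4$.

The next proof combines these with a covering argument, in the spirit of [30].

**Lemma 6.** *We have $R_0\le CR$ and $\log p\big[\exp(\delta_*|Wx|^2/(2U^2))\big]\le CR$.*

*Proof.* Put $A=W+\delta_*W^2/U^2$. Since $A\succeq W$ and $R_0\ge0$, it suffices to show that $\log q[\exp(\frac12x^\top Ax)]\le CR$. From $\|W\|\le2U$ we get

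$$\lambda_{\max}(A)\le4+4K^{-1/2},\qquad \|A\|_F^2+\sum_k|A_{kk}|\le C\|W\|_F^2.$$

Split $A=A_++A_0+A_-$ according to eigenvalues above $c_0$, in $[-c_0,c_0]$, and below $-c_0$. The rank $r$ of $A_+$ and the trace norms of $A_\pm$ are at most $C\|W\|_F^2$. The same bound therefore holds for $\sum_k|(A_0)_{kk}|$.

Let $q_y$ be the product distribution with mean $m^*+y$, and let $\mathcal K(y)$ be its relative entropy with respect to $q$. For $a\in\mathbb R^K$ put

$$\Gamma_a=\max_y\big\{a^\top y+\tfrac12y^\top A_0y-\mathcal K(y)\big\}.$$

A maximizer $y$ is interior, so $\log(q_y/q)=\mathcal K(y)+(a+A_0y)^\top(x-y)$. With (22) this gives

$$q\big[e^{a^\top x+x^\top A_0x/2}\big]=e^{\Gamma_a}\,q_y\big[e^{(x-y)^\top A_0(x-y)/2}\big]\le e^{\Gamma_a+C\|W\|_F^2}. \tag{23}$$

Choose a 1-net of the ball of radius $\sqrt K$ in the range of $A_+$, with at most $(3\sqrt K)^r\le e^{CR}$ points. We have $\|A_+\|\le8$ and $A_-\preceq0$. Hence, for every $x$, some point $y'$ of the net satisfies

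$$\tfrac12x^\top Ax\le4-\tfrac12y'^\top A_+y'+(A_+y')^\top x+\tfrac12x^\top A_0x.$$

Since $A_+\succeq0$, and since $\mathcal K(y)\ge2|y|^2+4|y|^4/(9K)$,

$$\Gamma_{A_+y'}-\tfrac12y'^\top A_+y'\le\max_y\big\{\tfrac12y^\top(A_++A_0)y-\mathcal K(y)\big\}\le\max_{t\ge0}\big(2t-\tfrac49t^2\big)=\tfrac94.$$

Summing (23) over the net finishes the proof. ∎

**Lemma 7.** *There is a vector field $\varphi$ with $|Y_j|\le C$ for all $j$, such that every density $F$ with $H=\pi[F\log F]<\infty$ satisfies*

$$H\le2I(F)+\pi[F\operatorname{div}\varphi]+CR, \tag{24}$$

$$\pi[F|Y|^2]\le C(H+R),\qquad |\pi[Fg]|\le Cn(H+R). \tag{25}$$

*Proof.* Let $f=\pi[F\mid z]$ and $\nu=fp$. Tensorization given $z$ shows that $H-p[f\log f]\le I(F)$. Convexity of entropy shows that $\sum_kp[\operatorname{Ent}_kf]\le I(F)$. The Shannon entropy of $\nu$ is at least the sum of the conditional entropies of $z_k$ given $z_{\setminus k}$; see [31] for the use of this comparison in mean-field theory. These three facts give

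$$H\le2I(F)+\nu[G],\qquad G(z)=\log\frac{\prod_kp(z_k\mid z_{\setminus k})}{p(z)}.$$

With $m=m(z)$, direct substitution shows

$$G=\log Z+\Phi(m)+\tfrac12(z-m)^\top W(z-m).$$

The gradient of $\Phi$ at $m$ is $W(z-m)$. By convexity, $\Phi(m)-\Phi(m^*)\le(z-m)^\top W(m-m^*)$. Hence

$$G\le R_0+(z-m)^\top\psi,\qquad\psi=W\big(\tfrac12(z+m)-m^*\big).$$

Define $\varphi_k=(1-m_k)\,\psi_k|_{z_k=0}$. Because $W_{kk}=0$, we have $|\nabla_k\psi_k|\le\sum_jW_{jk}^2$. Therefore $G\le R_0+\|W\|_F^2+\operatorname{div}\varphi$, and (24) follows from Lemma 6.

Next, $|m-m^*|\le|Wx|/4$, so $|\varphi|\le C|Wx|+\|W\|_F$. The variational formula for entropy and Lemma 6 give

$$\nu[|\varphi|^2]\le C(H+R)/\delta_*\le Cn^2(H+R). \tag{26}$$

Let $\bar W$ be the matrix with entries $|W_{jk}|$. We have $|\varphi_k|\le C$ and $|\nabla_j\varphi_k|\le C(\bar W+\bar W^2)_{jk}$. It follows that $|Y_j|\le C$. It also follows that the matrix $(\nabla_j\varphi_k)$ has operator norm at most $C$ and Frobenius norm at most $C\|W\|_F$.

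Applying (22) to the momenta, given $z$, yields $\log\pi[e^{c|X|^2}]\le C\|W\|_F^2$. Thus $\pi[F|X|^2]\le C(H+R)$. Together with (26), this is the first bound in (25).

Finally, Hoeffding's lemma gives $\log\pi[e^{\pm g/n}\mid z]\le|\varphi|^2/(8n^2)$. The variational formula, applied given $z$, yields $|\pi[Fg]|/n\le H+\nu[|\varphi|^2]/(8n^2)$. By (26), this is the second bound. ∎

*Proof of Theorem 2.* Let $F_0$ be a regular, strictly positive density. Put $H(t)=\pi[F_t\log F_t]$ and $M(t)=\pi[gF_t]$, with $g$ from Lemma 7. We have $\langle Y_j^2B_jF\rangle_j\le C\pi[FY_j^2]$ and $|Y_j|\le C$. Hence (11) gives, for $0<\varepsilon\le1$,

$$\sum_j\big|\langle Y_jJ_jF_t\rangle_j\big|\le\varepsilon\,\pi[F_t|Y|^2]+\frac C\varepsilon D(\sqrt{F_t}).$$

By (25), we can choose $\varepsilon$ depending only on $U$ so that the first term is at most $(H(t)+R)/2$. Combining (15), (24) and Lemma 5 gives, for $t\ge2$,

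$$H(t)\le2M'(t)+C\ell\,V(\sqrt{F_t})+CD(\sqrt{F_t})+CR.$$

Integrate over $[s+2,s+2+T]$. By (13), $H$ is non-increasing and $\int_s^\infty D(\sqrt{F_t})\,dt\le nH(s)$. With (19) and (25) we obtain

$$T\,H(s+2+T)\le Cn\ell\,(H(s)+R)+CRT.$$

For $T$ a sufficiently large multiple of $n\ell$, this reads

$$H(s+2+T)\le\tfrac12H(s)+CR.$$

The inequality extends to all bounded densities by approximation in $L^2(\pi)$. By Lemma 1 we may start with $H(0)\le CK\ell$. After $C\ell$ iterations we have $H\le CR$, which is the first claim.

Let $F$ be the density at that time, and put $\Lambda=\exp(64(H+1))$. The part of $F$ on $\{F>\Lambda\}$ has mass at most $(H+1)/\log\Lambda=1/64$. The remaining part has $L^2$ norm at most $\Lambda$. Therefore

$$\pi[|P_tF-1|]\le\tfrac1{32}+\Lambda\,2^{-\lfloor t/t_{\rm rel}\rfloor}.$$

A further time $CR\,t_{\rm rel}$ thus suffices, which proves (7). ∎

**Details to the speed limit.**

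*Proof of Theorem 3.* Let $a$ be a unit vector with $\operatorname{Var}_p(a^\top z)=\chi$. Let $t_k\in[0,1)$ be the time since the spike of an active neuron $k$, and define

$$F=\sum_ka_kz_k\cdot6t_k(1-t_k).$$

The conditional mean of $F$ given $z$ is $a^\top z$, so $\operatorname{Var}F\ge\chi$.

Each summand vanishes at both ends of an active period. Along a trajectory, $F$ is therefore Lipschitz in time, with derivative $\sum_ka_kz_k\cdot6(1-2t_k)$. Given $z$, these summands are centered and pairwise independent. The derivative thus has mean square at most 12, and the stationary increment of $F$ over time $t$ has mean square at most $12t^2$.

If $P_t$ halves the norm of centered functions, this mean square is at least $\operatorname{Var}F$. Hence $12\,t_{\rm rel}^2\ge\chi$.

For $t>t_{\rm mix}$, the operator $P_t-\pi$ has norm at most $1/8$ on $L^\infty$ and at most 2 on $L^1$. By interpolation, its norm on $L^2$ is at most $1/2$. Hence $t_{\rm rel}\le t_{\rm mix}$. ∎

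*Proof of Corollary 1.* Take $C_1\ge2C_0$, so that $\lambda\ge\delta/2$ by Lemma 4.

(a) Clamping preserves (4) and replaces $W$ by a principal submatrix. It cannot increase $\eta$ or $\|W\|_F$, and it cannot decrease $\delta$. Every posterior therefore has $\lambda\ge\delta/2$ and $\rho\le\delta$, and (5) gives the bound on $t_{\rm rel}$.

If $\delta\le1/2$, then $2\le\lambda_{\max}(W)\le\eta\sqrt K$, so $\delta\ge4/K$. In all cases, then, $\ell\le C\log(2K)$. The bound on $t_{\rm mix}$ now follows from (7).

(b) Put $x=z-\frac12\mathbf 1$, so that $u=Wx$. Write $\sigma(t)=\frac12+\frac t4-r(t)$. The function $r$ is odd, and $|r'(t)|\le t^2/16$. Let $a$ be a unit eigenvector for $\lambda_{\max}(W)$, and let $h=a^\top x$. By (8),

$$-\mathcal Gh=\delta h+\varrho,\qquad\varrho=\sum_ka_kr(u_k).$$

Hence

$$c\le\mathcal E(h)=\delta\,p[h^2]+p[h\varrho]. \tag{27}$$

By symmetry, $h$, $u_k$ and $\varrho$ have mean zero. We use the Poincaré inequality $\operatorname{Var}f\le\lambda^{-1}\sum_jp[(\nabla_jf)^2]$ repeatedly.

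- Applied to $h$ and to $u_k$, it gives $p[h^2]\le1/\lambda$ and $p[u_k^2]\le\eta^2/\lambda$.
- Since $|\nabla_j(u_k^2)|\le|W_{jk}|(2|u_k|+\eta)$, it then gives $p[u_k^4]\le C\eta^4/\lambda^2$.
- Since $|\nabla_j\varrho|\le\sum_k|W_{jk}||a_k|(|u_k|+\eta)^2$ and $\|\bar W\|\le2U$, it finally gives $p[\varrho^2]\le C\eta^4/\lambda^3$.

Thus $|p[h\varrho]|\le C\eta^2/\lambda^2\le4C/C_1^2$. For sufficiently large $C_1$, (27) gives $\chi\ge p[h^2]\ge c/\delta$. Consequently $\lambda\le\mathcal E(h)/p[h^2]\le C\delta$, so $\lambda\asymp\delta$. The claims follow from Theorem 1 with $n=1$ and from Theorem 3. ∎
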